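# How Often Must the Extended Poll Change Its Directions? A Sharp Test for Mixed Variable MADS

Claude

*Autonomous unpublished manuscript*

**Abstract** The theory of mixed variable mesh adaptive direct search (MV-MADS) shows that a limit of extended poll endpoints is Clarke stationary, provided its refining directions are dense. We ask which choices of directions deliver this conclusion. The usual ones do not: with LTMADS or OrthoMADS directions and no search step, there is a quadratic problem on a disk for which no endpoint limit is stationary. We then let the extended poll redraw a random orthogonal frame at rate $\lambda_\ell$ per unit length at mesh level $\ell$, polling its first column first. We consider locally Lipschitz problems with compact level sets and nonempty hypertangent cones, and runs in which a category is explored at all late unsuccessful iterations while only finitely many extended polls succeed. A stationary endpoint limit is guaranteed almost surely if and only if $\sum_\ell(\lambda_\ell e^{-\lambda_\ell})^s=\infty$ for every $s>0$. For convex problems and opportunistic polling, the terms of the series become $e^{-s\lambda_\ell}$. Finally, no problem-independent rule with frames of bounded cardinality guarantees that all endpoint limits are stationary, but a deterministic rule with memory and $2n$ directions does.

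**Keywords** mesh adaptive direct search, mixed variables, extended poll, Clarke stationarity, convergence analysis

## 1 Introduction

In this paper, we study when the EXTENDED POLL step of the MV-MADS algorithm of Abramson, Audet, Chrissis and Walston [1] reaches stationary points. The problem is

$$\min_{x\in\Omega}f(x),\qquad \Omega=\bigcup_{c\in\Omega^d}\Omega^c(c)\times\{c\},$$

where $\Omega^d$ is a finite set of categories and each $\Omega^c(c)$ is a subset of $\mathbb R^n$, $n\ge2$. The algorithm works with the function $f_\Omega$ that equals $f$ on $\Omega$ and $\infty$ elsewhere.

When a discrete neighbor $y_k$ of the incumbent $x_k$ has a promising value, MV-MADS polls repeatedly from $y_k$, on the current mesh, until it beats the incumbent or a poll fails. The last center is the endpoint $z_k$. Theorem 11 of [1] states that a limit $\hat z$ of endpoints is Clarke stationary if, among other hypotheses, the refining directions at $\hat z$ are dense.

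For the incumbents, LTMADS [6] and OrthoMADS [2] provide this density when the iterates converge. The endpoints behave differently. The extended poll starts afresh at every iteration and stops wherever its directions first fail. Thus $z_k$ depends on the directions, even when $x_k$ and $y_k$ are constant, and different directions may fail in different places. A frame that is never changed cannot follow a bend. A frame that is changed at every step must be lucky many times in a row.

We show that both obstructions occur, and we find the exact range between them for frames that are redrawn at random times (Theorems 6–8). One choice in this range is simple: *keep the frame, and redraw it with probability proportional to the step length*. Under the assumptions of Section 3.1, this almost surely gives a stationary endpoint limit in each category that is persistent in the sense of Definition 1. To make every endpoint limit stationary with frames of bounded cardinality, the directions must depend on observed function values, and we give a rule that achieves this (Proposition 9 and Theorem 10).

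The extended poll is due to Audet and Dennis [5], and it is retained in the recent methods CatMADS [7] and CatADS [9]. For smooth bound constrained problems, finitely many directions suffice for stationarity at $\hat z$ [5]. Stationarity at neighbors that tie with the incumbent is obtained for smooth problems in [5, 12]. For Lipschitz objectives and general constraints, we know of no earlier rule with frames of bounded cardinality for which stationarity at $\hat z$ is proved without assuming density there.

Three other works are close to ours. Audet [3] gives examples that delimit the theory of pattern search. Huang and Zhang [10] show that probabilistic direct search can fail when too few random directions make its steps shrink too quickly. In our setting every frame spans positively, and the step length is fixed during an extended poll. Audet, Bouchet and Bourdin [4] observe that dense trial directions need not give dense trial points near any one refined point. They obtain local optimality of refined incumbents by adding a farthest-point search of fixed radius. Theorem 10 borrows their farthest-point idea, but uses only frames of vanishing radius.

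Section 2 describes two rules for choosing the frames, Section 3 analyzes them, and Section 4 discusses the scope of the results.

*Notation.* The norm is Euclidean, $B_\varepsilon(x)$ is an open ball, $e_i$ is a coordinate vector, and $O(n)$ is the orthogonal group. Adding a vector to a mixed point changes only its continuous part. Points in different categories are at infinite distance.

## 2 Frames for the Extended Poll

All categories use the coordinate mesh of size $\Delta_k^m=\Delta^m_0\tau^{-\ell_k}$, where $\tau>1$ is rational and the integer $\ell_k$ is the *level*. We start from one point $x_0$ at level $0$. After an unsuccessful iteration $\ell_{k+1}=\ell_k+1$, and after a successful one $0\le\ell_{k+1}\le\ell_k$. Unless stated otherwise, the SEARCH and POLL steps are any allowed by [1].

If these steps fail, an extended poll starts at each discrete neighbor $y\in\mathcal N(x_k)\setminus\{x_k\}$ with $f(y)<f(x_k)+\xi_k$, until one succeeds. Here $\xi_k$ is the trigger. Put $y^0=y$. Poll $j$ examines a frame centered at $y^j$. If no frame point improves on $y^j$, the extended poll *fails at* the endpoint $y^j$. Otherwise it *moves* to an improving point $y^{j+1}$, and it *succeeds* and stops if $f(y^{j+1})<f(x_k)$. Thus each frame is compared with its own center, as in [5] and as the proofs in [1] require.

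**Definition 1** *An* endpoint limit *is a limit of endpoints $z_k$ along a subsequence of unsuccessful iterations with $\ell_k\to\infty$. A category is* persistent *in a run if only finitely many extended polls of the run succeed, and all but finitely many unsuccessful iterations contain an extended poll in that category.*

For example, suppose that $f$ is continuous, that $\mathcal N(x)=\{x^c\}\times\Omega^d\subseteq\Omega$, and that $x_k\to\hat x$. Then every category $c\neq\hat x^d$ with $f(\hat x^c,c)<f(\hat x)+\inf_k\xi_k$ is persistent.

Our two rules use orthogonal frames, as does [2]. Fix positive step lengths $h_\ell\to0$. At level $\ell$, a Borel rounding map sends each $Q=[q_1,\dots,q_n]\in O(n)$ to mutually orthogonal mesh vectors $d_1,\dots,d_n$ with

$$\|d_i-h_\ell q_i\|\le\omega_\ell h_\ell,\qquad \omega_\ell\le\tfrac12,\qquad\omega_\ell\to0. \tag{1}$$

Such maps exist whenever the ratio of the mesh size to $h_\ell$ is small enough and tends to zero: replace $Q$ by a member of a finite net of rational orthogonal matrices, and scale it onto the mesh.

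The frame at $y$ is $\{y\pm d_i\}_{i=1}^n$. It is a MADS frame with poll size $2h_\ell$, and $h_\ell/2\le\|d_i\|<2h_\ell$. The *lead point* $y+d_1$ is evaluated first, and the other points follow in any order. Evaluation may stop at any time after an improvement, and the move goes to the best point evaluated. Polling is *opportunistic* if it stops at the first improvement.

The first rule (Figure 1) uses numbers $p_\ell\in[0,1]$ and a probability law $\mu$ on $O(n)$. We require that $q_1$ have full support on the unit sphere, and that $\mu(u^Tq_i=0)=0$ for each $i$ and each $u\ne0$. Haar measure qualifies, as does the law of $I-2vv^T$ for a uniform unit vector $v$.

> **Redraw rule** (extended poll at level $\ell$)
>
> 1. At poll $0$, draw $Q$ from $\mu$.
> 2. At each later poll, toss a coin. With probability $p_\ell$, draw a new $Q$ from $\mu$. Otherwise keep $Q$.
>
> Coins and draws are independent of each other and of the past.

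**Fig. 1** A rule that ignores function values

The relevant quantity is the rate of redraws per unit length,

$$\lambda_\ell=p_\ell/h_\ell .$$

The second rule (Figure 2) is used in both the POLL and EXTENDED POLL steps. Throughout the run it keeps a list $H$, initially empty, of triples (center, unit direction, step length). The distance between two triples is the largest of the three componentwise distances.

> **Memory rule** (poll with center $y$ and step length $h$)
>
> 1. For unit vectors $u$, let $r(u)=\min\{1,\operatorname{dist}((y,u,h),H)\}$. Choose $u$ with $r(u)\ge\frac12\max r$.
> 2. Poll with any $Q\in O(n)$ whose first column is $u$.
> 3. If $f_\Omega(y+d_1)>f(y)-r(u)h$, append $(y,u,h)$ to $H$.

**Fig. 2** A deterministic rule with memory

The test in Step 3 affects only $H$. Points are still accepted on simple decrease.

## 3 Convergence Results

We first describe nonstationary points in terms of descent steps. We then prove three lemmas on the redraw rule, followed by the main results.

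### 3.1 Preliminaries

We make the following assumptions throughout.

- **A1.** The set $\Omega$ is closed. At each $x\in\Omega$, the function $f$ is locally Lipschitz and the hypertangent cone $T^H_\Omega(x)$ is nonempty, both with respect to the continuous variables.
- **A2.** We have $x_0\in\Omega$ and $0<\xi\le\xi_k\le\bar\xi$, and the set $C=\{x\in\Omega:f(x)\le f(x_0)+\bar\xi\}$ is compact.
- **A3.** The finitely many discrete neighbors of $x_k$ belong to the current mesh.

All frame centers lie in $C$. We put $\Gamma=1+\max_Cf-\min_Cf$. While the level stays bounded, the trial points lie on one translate of a lattice. Hence extended polls are finite, $\{\ell_k\}$ is unbounded, and *every level is the level of some unsuccessful iteration*.

Recall that $v\in T_\Omega^H(x)$ means that $y+tu\in\Omega$ for all $y\in\Omega$ near $x$, all $u$ near $v$, and all small $t>0$. The generalized derivative is

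$$f^\circ(x;v)=\limsup_{y\to x,\ t\downarrow0,\ y\in\Omega,\ y+tv\in\Omega}\frac{f(y+tv)-f(y)}t .$$

We call $x$ *stationary* if $f^\circ(x;v)\ge0$ for all $v$ in the Clarke tangent cone, and we write $\Sigma$ for the set of stationary points. Under A1, that cone is the closure of $T^H_\Omega(x)$, and for $v$ in it, $f^\circ(x;v)$ is the limit of $f^\circ(x;u)$ as $u\to v$ within $T^H_\Omega(x)$ (see [6] and [1, Section 3]).

**Lemma 2** *A point $x\in\Omega$ is nonstationary if and only if there are $\varepsilon>0$ and a unit vector $v$ such that*

$$f_\Omega(y+tu)\le f(y)-\varepsilon t\quad\text{for all } y\in\Omega\cap B_\varepsilon(x),\ u\in B_\varepsilon(v),\ 0<t<\varepsilon. \tag{2}$$

*The set $\Sigma$ is closed. If $K\subseteq\Omega\setminus\Sigma$ is compact, then there are $\varepsilon>0$ and a Borel map $v(\cdot)$ such that (2) holds with $v=v(x)$ at every $x$ in $K^\varepsilon=\{x\in\Omega:\operatorname{dist}(x,K)\le\varepsilon\}$.*

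*Proof.* If $x\notin\Sigma$, the facts just recalled give a unit vector $v\in T^H_\Omega(x)$ and $\gamma>0$ with $f^\circ(x;v)<-2\gamma$. Let $L$ be a Lipschitz constant near $x$. For small $\varepsilon$, the points $y+tv$ and $y+tu$ are feasible, and $f(y+tu)\le f(y)-2\gamma t+L\varepsilon t$. This gives (2). Conversely, (2) makes $v$ hypertangent, with $f^\circ(x;v)\le-\varepsilon$.

Property (2) passes to nearby points with a smaller $\varepsilon$, so $\Sigma$ is closed. For the last claim, cover $K$ by finitely many balls $B_{\varepsilon_i/3}(x^i)$, where (2) holds at $x^i$ with $\varepsilon_i$ and $v_i$. Take $\varepsilon=\min_i\varepsilon_i/3$, and let $v(x)=v_i$ for the first $i$ with $\|x-x^i\|<2\varepsilon_i/3$. ■

By compactness of the sphere, the conditions on $\mu$ imply that

$$\kappa(r):=\inf_{\|v\|=1}\mu(\|q_1-v\|<r)>0\quad\text{for all }r>0,$$

and that there is $\theta\in(0,1]$ with

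$$\mu\big(\min_i|u^Tq_i|\ge\theta\big)\ge\tfrac12\quad\text{for every unit vector }u. \tag{3}$$

### 3.2 Estimates for the Redraw Rule

Consider one extended poll, and drop the index $\ell$ from $h,p,\lambda,\omega$. Probabilities are conditional on the history before it starts.

In each argument below we specify, from the history before a poll, a set of matrices. A draw at that poll is *favorable* if it falls in this set, and so are the frames built from it. After the extended poll ends, we keep tossing coins and count all draws as favorable. A *window* consists of $2N$ consecutive polls. It is *good* if a draw occurs in its first $N$ polls and all its draws are favorable. The last $N$ polls of a good window therefore use favorable frames.

**Lemma 3** *Suppose that each favorable set has measure at least $\kappa>0$.*

1. *All draws in the first $J\geq1$ polls are favorable with probability at least $\kappa^{1+(J-1)p}$.*
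2. *A window whose opening is decided by the preceding history is good with conditional probability at least $Np\,e^{-Np}\kappa^{1+2Np}$.*

*Proof.* Given the coins, the $X$ draws concerned are all favorable with probability at least $\kappa^X$. In the first case $\mathbb EX=1+(J-1)p$, and Jensen's inequality applies. In the second, a draw occurs in the first half with probability at least $1-e^{-Np}\ge Np\,e^{-Np}$. Given the position of the first draw, the mean of $X$ is at most $1+2Np$, and Jensen's inequality applies again. ■

The next lemma shows that frequent redraws stop an extended poll when little decrease is available.

**Lemma 4** *Suppose that $f(y^0)$ exceeds the minimum of $f$ in its category by at most $\gamma>0$. Suppose also that each favorable set has measure at least $1/2$, and that every move made with a favorable frame lowers $f$ by at least $\gamma h$. Then, for $R>0$, the extended poll gets farther than $R/2$ from $y^0$ with probability at most $\exp(1+\lambda-R\lambda/3200)$.*

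*Proof.* We may assume $p>0$. Getting that far takes at least $J=\lceil R/(4h)\rceil$ moves. Let $N=\lceil1/p\rceil$, so that $1\le Np\le2$. The first $J$ polls contain $W=\lfloor J/(2N)\rfloor\ge R\lambda/16-1$ consecutive windows. By Lemma 3, each is good with conditional probability at least $2e^{-2}/32>1/120$. The number $G$ of good windows thus satisfies

$$\mathbb Ee^{-G}\le\Big(1-\frac{1-e^{-1}}{120}\Big)^W\le e^{-W/200}.$$

If $J$ moves are made, each good window lowers $f$ by at least $N\gamma h\ge\gamma/\lambda$, so $G\le\lambda$. By Markov's inequality, this has probability at most $e^{\lambda-W/200}$. ■

The third lemma passes from single extended polls to endpoint limits.

**Lemma 5** *Let $c$ be a category and let $Z\subseteq\Omega$ be closed. Suppose that, for every compact $K\subseteq C\setminus Z$ in category $c$, there are constants $\pi_\ell\ge0$ with $\sum_\ell\pi_\ell=\infty$ such that any extended poll in $c$ at level $\ell$ avoids failing at a point of $K$ with probability at least $\pi_\ell$. Then, almost surely, if $c$ is persistent, some endpoint limit in $c$ belongs to $Z$.*

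*Proof.* Fix $K$. Let $A_i$ be the event that the $i$th extended poll in $c$ takes place and does not fail in $K$. If $c$ is persistent, every large level has an extended poll in $c$, so the conditional probabilities of the $A_i$ have an infinite sum. By Lévy's conditional Borel–Cantelli lemma [8, Section 4.3], adapted events occur infinitely often almost surely on the event that this sum diverges.

In a persistent run, all but finitely many extended polls belong to unsuccessful iterations. We may also restrict the $A_i$ to the first extended poll in $c$ at each level, without affecting the divergence. We obtain endpoints outside $K$ at unsuccessful iterations of arbitrarily large level.

Apply this to the countably many sets $K_j=\{x\in C:x^d=c,\ \operatorname{dist}(x,Z)\ge1/j\}$. Choose an endpoint outside $K_j$ at a level exceeding $j$, and extract a convergent subsequence. ■

### 3.3 Main Results

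Our counterexamples have two categories, $0$ and $1$, with a common feasible set $\Omega^c$, and the neighborhoods $\mathcal N(w,c)=\{(w,0),(w,1)\}$. The first is

$$\begin{gathered}\Omega^c=\{w\in\mathbb R^n:\|w\|^2\le R^2+2bw_2\},\qquad a=Re_1,\qquad x_0=(a,0),\\ f(w,0)=\|w-a\|^2,\qquad f(w,1)=R^2+bR-\|w\|^2,\end{gathered}\tag{4}$$

where $R\ge1$ and $0<bR<\min\{\frac14,\xi\}$. The set $\Omega^c$ is a ball centered at $be_2$, and A1–A3 hold. We use three facts.

- The point $x_0$ is optimal in category $0$, with value $0$. Its neighbor $(a,1)$ has value $bR$ and triggers an extended poll. The minimum in category $1$ is less than $-bR$.
- On $\Omega^c$ we have $\|w\|\le R+2b\le3R/2$. Hence an extended poll from $(a,1)$ can lower $f$ by at most $3bR<1$.
- At a stationary point in category $1$, the vector $w$ is a multiple of $w-be_2$, so $w_1=0$. Hence the closed set $T=\{w\in\Omega^c:w_1\ge R/2,\ w_2\le R/2\}$ contains no such point. Moreover, $f(w,1)\ge bR-2bw_2\ge0$ on $T$.

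Call a run *trapped* if every iteration is unsuccessful, category $1$ is persistent, and no endpoint limit is stationary. With an empty SEARCH step, a run on (4) is trapped if its extended polls stay in $T$.

The first theorem applies to any instance of MV-MADS, with or without orthogonal frames. It concerns paths with few directions along which the norm is monotone. Such paths were studied by Kirchheim, Kopecká and Müller [11]. We need only an elementary planar estimate.

**Theorem 6** *Let $n=2$, and fix $m\in\mathbb N$, $\bar h>0$ and $\xi>0$. There are $R$ and $b$ such that every run on (4) is trapped, provided the SEARCH step is empty and each extended poll uses at most $m$ distinct directions and steps of length at most $\bar h$.*

*Proof.* Let $\alpha=1/(9m+9)$. Choose $R$ with $\rho:=R\sin\alpha\ge\max\{1,2\bar h\}$, and take any admissible $b$. Along an extended poll from $(a,1)$, we have $\|w\|\ge R$ and thus $w_2\ge0$. The polar angle of $w$ starts at $0$.

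Each direction is orthogonal to $w$ for at most one polar angle in $[0,1/3]$. Hence some open subinterval of length $3\alpha$ contains none of these angles. Let $I$ be its closed middle third. A move $d$ from a center $w$ with angle in $I$ satisfies $|w^Td|\ge\rho\|d\|\ge2\|d\|^2$. It lowers $f$ by $2w^Td+\|d\|^2>0$. Therefore $w^Td>0$, and the decrease is at least $2\rho\|d\|$.

Suppose that some point reached has angle above $I$. Consider the first such point, and the last earlier center with angle below $I$. They are at least $\rho$ apart. All moves between them except the first start in $I$, and these moves have total length at least $\rho/2$. They lower $f$ by at least $\rho^2\ge1$, which is impossible.

Thus the angle stays in $[0,1/3]$. Since $R\le\|w\|\le3R/2$, the extended poll stays in $T$. ■

In the plane, the OrthoMADS frame of an iteration has four directions. LTMADS can produce at most five directions at a given mesh size, even if it is called again at every center. Theorem 6 therefore covers both. All the other hypotheses of [1, Theorem 11] hold in this example, so its density hypothesis fails at every endpoint limit.

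Our principal result determines which redraw rates restore a stationary limit.

**Theorem 7** *Let the extended polls use the redraw rule.*

1. *Suppose that*
$$\sum_{\ell=0}^\infty\big(\lambda_\ell e^{-\lambda_\ell}\big)^s=\infty\quad\text{for every }s>0. \tag{5}$$
*Then, on every problem satisfying A1–A3, almost surely every persistent category contains a stationary endpoint limit.*
2. *Suppose that (5) fails, and let $\xi,\zeta>0$. There are $R$ and $b$ such that the run on (4) with an empty SEARCH step is trapped with probability at least $1-\zeta$, however the moves are chosen among the improving frame points.*

*Proof.* **Part 1.** We verify the hypothesis of Lemma 5 with $Z=\Sigma$. Given $K$, take $\varepsilon$ and $v(\cdot)$ from Lemma 2. Consider a level so large that $h\le\varepsilon/6$ and $\omega<\varepsilon/2$. Put $N=\lfloor\varepsilon/(6h)\rfloor$, so that $\varepsilon/12\le Nh\le\varepsilon/6$.

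Open a window at each poll that has its center in $K^\varepsilon$ and does not belong to an earlier window. In a window opened at poll $i$, call a draw favorable if $\|q_1-v(y^i)\|<\varepsilon/2$. The favorable set has measure at least $\kappa=\kappa(\varepsilon/2)$, and by (1) such a draw gives $d_1/h\in B_\varepsilon(v(y^i))$. For $i\le j<i+3N$, we have $y^j\in B_\varepsilon(y^i)$. If such a poll $j$ uses a favorable draw from this window, then (2) gives

$$f_\Omega(y^j+d_1)\le f(y^j)-\varepsilon h. \tag{6}$$

We claim that, if all windows are good, the extended poll does not fail in $K$. Let $y^j\in K$. Poll $j$ belongs to a window, opened at some $i\le j$. If a draw occurs among polls $i,\dots,j$, then (6) applies.

Otherwise $i\ge1$, and $j<i+N-1$ because the window is good. Then $\|y^{i-1}-y^j\|<\varepsilon$, so $y^{i-1}\in K^\varepsilon$. Hence poll $i-1$ belongs to a window, which must have opened at $i-2N$. Poll $j$ uses the last draw of that window, and $j<(i-2N)+3N$. Again (6) applies, which proves the claim.

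By (6), a completed good window lowers $f$ by at least $N\varepsilon h\ge\varepsilon^2/12$. Let $S=\lceil12\Gamma/\varepsilon^2\rceil$. After $S$ good windows, no further window can open. This holds however long the extended poll spends outside $K^\varepsilon$. Applying Lemma 3 at the successive openings shows that all windows are good with probability at least

$$\pi_\ell=\big(Np\,e^{-Np}\kappa^{1+2Np}\big)^S\ge\Big(\frac{\varepsilon\kappa}{12}\,\lambda e^{-A\lambda}\Big)^S,\qquad A=\frac\varepsilon6\Big(1+2\log\frac1\kappa\Big).$$

Since $\lambda^Ae^{-\lambda}$ is bounded, $\lambda e^{-A\lambda}$ is at least a positive constant times $(\lambda e^{-\lambda})^{A+1}$. Condition (5) with $s=S(A+1)$ gives $\sum_\ell\pi_\ell=\infty$, where $\pi_\ell=0$ at the excluded levels. Lemma 5 completes the proof of Part 1.

**Part 2.** Since $\lambda e^{-\lambda}<1$, the series converges for some integer $s\ge1$. Fix $R>\max\{3200(s+1),12ns\}$, and consider only admissible $b$ with $3bR\le\theta$. Take a level so large that $h\le\theta/4$ and $\omega\le\theta/2$. Let $P_\ell$ be the probability that an extended poll from $(a,1)$ gets farther than $R/2$ from $a$. We bound $P_\ell$ in two ways, uniformly in $b$.

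A move $d=\pm d_i$ from $w$ lowers $f$ by $2w^Td+\|d\|^2$, and so requires $2w^Td>-\|d\|^2$. It increases $2w^Td$ by $2\|d\|^2$. By orthogonality, moves along the other columns leave $w^Td$ unchanged. Consequently, while $Q$ is kept, all moves along column $i$ have the same sign, and the $t$th of them lowers $f$ by more than $2(t-1)\|d_i\|^2$.

*Few redraws.* If $M$ moves are made along one column, then $M(M-1)h^2/4\le1$, so $M\le3/h$. One draw therefore supports at most $3n/h$ moves. Getting farther than $R/2$ takes at least $J=\lceil R/(4h)\rceil>3ns/h$ moves, and thus at least $s$ draws among polls $1,\dots,J-1$. Hence

$$P_\ell\le\binom{J-1}{s}p^s\le(R\lambda)^s. \tag{7}$$

*Many redraws.* Call a draw at $w$ favorable if $\min_i|w^Tq_i|\ge\theta\|w\|$. By (3), this has probability at least $1/2$. Since $\|w\|\ge1$, a favorable draw satisfies $2|w^Td_i|\ge\theta h\ge\|d_i\|^2$ for all $i$. The first move $d$ along any column must then have $w^Td>0$. That move, and each later one along the same column, lowers $f$ by at least $\theta h$. Lemma 4 with $\gamma=\theta$ gives

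$$P_\ell\le e^{1-s\lambda}. \tag{8}$$

Using (7) for $\lambda\le1$ and (8) for $\lambda\ge1$, we obtain $P_\ell\le(eR)^s(\lambda_\ell e^{-\lambda_\ell})^s$. Choose $\bar\ell$, independently of $b$, so that these bounds hold for $\ell\ge\bar\ell$ and their sum over these levels is at most $\zeta$.

The levels below $\bar\ell$ offer only finitely many steps $d$. A move from $a$ requires $0<2Re_1^Td+\|d\|^2\le2b\,e_2^Td$. For small $b$, none of these steps qualifies, so these extended polls fail at once.

As long as the extended polls stay within $R/2$ of $a$, they stay in $T$, and iteration $k$ is unsuccessful and has level $k$. A union bound over the levels completes the proof. ■

Suppose that $h_\ell=2^{-\ell}$. Then (5) fails for $p_\ell\equiv0$ and for every positive constant $p_\ell$, but it holds for $p_\ell=h_\ell$. Asymptotically, it holds for $\lambda_\ell=\sqrt{\log\ell}$ and for $\lambda_\ell=1/\log\ell$. It fails for $\lambda_\ell=\eta\log\ell$ and for $\lambda_\ell=\ell^{-\eta}$, however small $\eta>0$ is.

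The factor $\lambda_\ell$ in (5) comes from the need to turn. It disappears on convex problems, where a straight path suffices. The factor $e^{-\lambda_\ell}$ remains, even for linear programs.

**Theorem 8** *Let the extended polls use the redraw rule.*

1. *Suppose that $\sum_\ell e^{-s\lambda_\ell}=\infty$ for every $s>0$ and that polling is opportunistic. Let $c$ be a category whose feasible set and objective are convex. Then, almost surely, if $c$ is persistent, some endpoint limit minimizes $f$ over category $c$.*
2. *Suppose that the series converges for some $s>0$, and let $\xi,\zeta>0$. There is a problem satisfying A1–A3, with linear objectives on a polytope, on which the run with an empty SEARCH step is trapped with probability at least $1-\zeta$, however the moves are chosen.*

*Proof.* **Part 1.** We may assume that $C$ meets category $c$. Let $f^*$ be the minimum in $c$ and $Z$ the set of minimizers. Given $K$ as in Lemma 5, choose $\varepsilon>0$ with $K\subseteq K'=\{x\in C:x^d=c,\ f(x)\ge f^*+2\varepsilon\}$.

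By A1, the convex feasible set has interior points. It therefore contains a closed ball $B$, with center $x^\circ$ and radius $2r$, on which $f\le f^*+\varepsilon$. Let $\Lambda$ bound the distances between points of $K'$ and $B$. Consider a level with $\omega\le r/\Lambda$ and $2h\le\operatorname{dist}(K',B)$.

Call a draw at $y\in K'$ favorable if $q_1$ is within $r/\Lambda$ of $(x^\circ-y)/\|x^\circ-y\|$, and call all other draws favorable. After a favorable draw at $y\in K'$, the ray from $y$ along $d_1$ meets $B$ at a point $y+td_1$, and necessarily $1\le t\le2\Lambda/h$. By convexity, the lead point is feasible and

$$f(y+d_1)\le f(y)-\varepsilon/t\le f(y)-\varepsilon h/(2\Lambda).$$

This point is accepted, and its ray still meets $B$. The estimate thus repeats as long as the center is in $K'$ and all draws are favorable.

It cannot hold for $J=\lceil2\Lambda\Gamma/(\varepsilon h)\rceil$ moves. So, if the draws in the first $J$ polls are favorable, the extended poll succeeds or leaves $K'$, to which it cannot return. By Lemma 3, this has probability at least $\kappa(r/\Lambda)^{1+2\Lambda\Gamma\lambda/\varepsilon}$. These bounds have an infinite sum, and Lemma 5 applies.

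**Part 2.** Let $R=3200(s+1)$ and $0<bR<\min\{\xi,\theta/2\}$. Take $x_0=(0,0)$ and

$$\Omega^c=\{w:\|w\|_\infty\le R,\ w_1\le bw_2\},\qquad f(w,0)=bw_2-w_1,\qquad f(w,1)=\tfrac12bR-w_1 .$$

The point $x_0$ is optimal in category $0$, and $(0,1)$ triggers an extended poll. The stationary points in category $1$ are its minimizers. They have $w_2=R$ and value $-bR/2$, whereas $f(w,1)\ge0$ at feasible points with $\|w\|\le R/2$.

Call a draw favorable if $\min_i|e_1^Tq_i|\ge\theta$. When $\omega\le\theta/2$, Lemma 4 applies with $\gamma=\theta/2$ and gives (8). Choose $\bar\ell$ as before. A move from $0$ requires $0<e_1^Td\le b\,e_2^Td$, which is impossible below level $\bar\ell$ if $b$ is small. The same union bound finishes the proof. ■

Theorem 7 provides one stationary limit in each persistent category. Call a rule *oblivious* if the first frame of an extended poll depends only on the iteration number, the level, the center, and a random seed independent of the problem. The redraw rule is oblivious, and the next result shows that such rules cannot guarantee stationarity of all limits.

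**Proposition 9** *For any oblivious rule with at most $m$ directions per frame, there is a problem satisfying A1–A3 on which some endpoint limit is nonstationary with probability at least $1/(m+1)$.*

*Proof.* Take disjoint small closed caps $U_0,\dots,U_m$ of the unit sphere, with centers $v_0,\dots,v_m$. Problem $i$ has $x_0=(0,0)$ and

$$\Omega^c=\{tu:0\le t\le1,\ u\in U_i\},\qquad f(w,0)=\|w\|^2,\qquad f(w,1)=\xi(2-v_i^Tw)/4 .$$

In each problem, every iteration is unsuccessful and starts an extended poll at the nonstationary point $(0,1)$. For a given seed, the first frames are the same in all $m+1$ problems. Each is wholly infeasible in at least one problem, where $z_k=(0,1)$. For every seed, this happens infinitely often in some problem. Hence, in one fixed problem, it happens infinitely often with probability at least $1/(m+1)$. ■

The memory rule removes this limitation. It needs neither persistence nor convergence of the iterates.

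**Theorem 10** *Let the POLL and EXTENDED POLL steps use the memory rule on a problem satisfying A1–A3. Consider any subsequence of unsuccessful iterations with $\ell_k\to\infty$ and $x_k\to\hat x$. Then the following points are stationary:*

1. *the point $\hat x$, and every endpoint limit $\hat z$;*
2. *every limit $\hat y$ of neighbors $y_k\in\mathcal N(x_k)$ along the subsequence that satisfies $f(\hat y)=f(\hat x)$.*

*Proof.* Let $x\in\Omega\setminus\Sigma$. We show that there is $\delta>0$ such that all but finitely many polls with center $y\in B_\delta(x)$ and $h<\delta$ satisfy

$$f_\Omega(y+d_1)\le f(y)-\delta h/2. \tag{9}$$

Take $\varepsilon$ and $v$ from (2). Let $V_t$ be the set of triples $(y,u,h)$ with $\|y-x\|<t$, $\|u-v\|<t$ and $h<t$. Choose $t\le\varepsilon/2$ so small that $h_\ell<t$ implies $\omega_\ell<\varepsilon/2$. By (1) and (2), a poll whose triple lies in $V_t$ has $f_\Omega(y+d_1)\le f(y)-\varepsilon h$. Its triple is therefore appended only if $r(u)>\varepsilon$. The triples appended in $V_t$ are thus $\varepsilon$-separated, and so they are finite in number. Each has $h>0$. Hence there is a positive $\delta\le\min\{1,t/2\}$ such that no triple of $V_{2\delta}$ is ever appended.

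At any poll with $y\in B_\delta(x)$ and $h<\delta$, it follows that $r(v)\ge\delta$, and so the chosen direction has $r(u)\ge\delta/2$. The triples appended at these polls are $\delta/2$-separated, and again they are finite in number. Every other such poll satisfies (9).

A poll that satisfies (9) does not fail. Thus $x$ is not a limit of centers of failed polls with $h\to0$, which proves the first claim.

For the second claim, we may assume that $y_k\ne x_k$, since otherwise $\hat y=\hat x$. Suppose that $\hat y\notin\Sigma$, and take $\delta$ for $x=\hat y$. Since $f(y_k)-f(x_k)\to0$, every late iteration of the subsequence contains an extended poll from $y_k\in B_{\delta/2}(\hat y)$. All its polls centered in $B_\delta(\hat y)$ satisfy (9). It does not succeed, so it must leave this ball, and this takes at least $\delta/(4h)$ moves. Hence $f(z_k)\le f(y_k)-\delta^2/8<f(x_k)$ for large $k$, contradicting the failure of iteration $k$. ■

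We close by relating these results to local optimality in the mixed variable sense.

**Remark 11** *In the trapped runs, $x_0$ is a local minimizer in the sense of [1, Definition 1], and no theorem of [1] is contradicted. What fails is the exploration: the better category is entered at every iteration, yet the algorithm never gains from it.*

*Under the memory rule, each limiting neighbor $\hat y$ satisfies $f(\hat y)\ge f(\hat x)$, and it is stationary if equality holds. If $f(\hat y)<f(\hat x)+\xi$, then its category contains a stationary point $\hat z$ with $f(\hat x)\le f(\hat z)\le f(\hat y)$.*

## 4 Concluding Remarks

Directions that become dense over the iterations are not enough for the extended poll, because it must traverse a whole path within one iteration. For the redraw rule, condition (5) gives the exact rates that guarantee a stationary endpoint limit in each persistent category. With memory, $2n$ directions make all endpoint limits stationary, with no density hypothesis.

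The results are asymptotic, and we make no claim about the number of function evaluations. The positive results use the priority of the lead point, and the convex test uses opportunistic polling. We do not know whether (5) remains sufficient when the moves may be chosen arbitrarily among the improving frame points.

## References

1. M. A. Abramson, C. Audet, J. W. Chrissis, and J. G. Walston. Mesh adaptive direct search algorithms for mixed variable optimization. *Optimization Letters*, 3(1):35–47, 2009. Statement numbers refer to the preprint of July 16, 2007.
2. M. A. Abramson, C. Audet, J. E. Dennis, Jr., and S. Le Digabel. OrthoMADS: A deterministic MADS instance with orthogonal directions. *SIAM Journal on Optimization*, 20(2):948–966, 2009.
3. C. Audet. Convergence results for generalized pattern search algorithms are tight. *Optimization and Engineering*, 5(2):101–122, 2004.
4. C. Audet, P.-Y. Bouchet, and L. Bourdin. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097, 2024.
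5. C. Audet and J. E. Dennis, Jr. Pattern search algorithms for mixed variable programming. *SIAM Journal on Optimization*, 11(3):573–594, 2000.
6. C. Audet and J. E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17:188–217, 2006.
7. C. Audet, Y. Diouane, E. Hallé-Hannan, S. Le Digabel, and C. Tribes. CatMADS: Mesh adaptive direct search for constrained blackbox optimization with categorical variables. arXiv:2506.06937, 2025.
8. R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.
9. E. Hallé-Hannan and C. Tribes. NomadBBO: A direct-search framework for constrained mixed-variable blackbox optimization in Python. arXiv:2609.19333, 2026.
10. C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.
11. B. Kirchheim, E. Kopecká, and S. Müller. Monotone curves. *Mathematische Annalen*, 351:81–93, 2011.
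12. S. Lucidi, V. Piccialli, and M. Sciandrone. An algorithm model for mixed variable programming. *SIAM Journal on Optimization*, 15(4):1057–1084, 2005.
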